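# A Universal Exponent for the Activation Peak of On-line Adatron Learning from Finite Training Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** On-line Adatron learning from recycled examples piles up the activations at the stability threshold. We determine how sharp this peak is by proving matching upper and lower bounds. We assume Gaussian inputs, a training set proportional to the dimension and below capacity, sampling with replacement, zero initial weights, no weight decay or dynamical noise, and a learning rate $0<v\le1$. In the limit of large dimension, the fraction of examples ending within $\beta$ of the threshold is $\beta^{\theta(v)+o(1)}$ as $\beta\to0$. The exponent depends neither on the size of the training set nor on the label noise. It is given by the persistence exponent of an explicit Markov process, satisfies $cv\le\theta(v)<v/(2-v)$ for an absolute constant $c>0$, and equals exactly $1/2$ at $v=1$.

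## I. Introduction

When a finite training set is recycled, the weights become correlated with the examples, and the activations cease to be Gaussian. For linear rules this effect can be computed exactly. For nonlinear rules much less is known, especially at long times.

The activation distribution was studied with dynamical replica theory by Coolen and Saad [2] and with generating functionals by Heimel and Coolen [3]. Luo and Wong [1] described it through a Gaussian cavity activation and Poisson learning instants. They solved the Adaline rule and showed that a time-averaged on-line student matches the batch student. They ended by pointing to the sharp peaks that Adatron learning develops at late times, and suggested that the cavity picture should account for them.

Mean-field equations of this kind have since been proved for bounded times [4,5]. The end of learning has been explored mainly numerically. For gradient descent on a spherical perceptron, Hwang and Ikeda [6] found that a finite fraction of the examples ends exactly at threshold. For Gaussian mixtures, Mignacco and Urbani [7] found that noisier algorithms leave fewer support vectors. Power laws for the gaps arise in the static theory of jamming [8], but only at capacity. In optimization the rule is known as randomized relaxation, whose linear convergence was proved by Leventhal and Lewis [9]. None of these works gives the shape of the peak left by on-line learning.

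This paper has three aims: (a) to bound the sharpness of the peak from both sides; (b) to show that its exponent depends on the learning rate alone; (c) to compute the exponent at $v=1$. The difficulty is that the peak is made of exponentially rare histories. Errors in the mean-field description must therefore be small compared with a vanishing probability.

Section II sets up the model. Section III develops the cavity estimates, and Sec. IV states and proves the theorem. Section V concludes. Three appendices contain the supporting proofs.

## II. Formulation

A teacher $B\in\mathbb R^N$, $|B|=1$, labels $p$ independent standard Gaussian inputs by $\mathrm{sgn}(B\cdot\xi^\mu+\varepsilon z_\mu)$, with independent standard Gaussian noise $z_\mu$. We absorb each label into its input. Then $t_\mu=B\cdot\xi^\mu$ is independent of the component orthogonal to $B$, which remains standard Gaussian. We assume $p/N\to\alpha$ with

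$$0<\alpha<\alpha_c\equiv\Big[\inf_{c\ge0}\mathbb E\,\{(Z-ct_1)^+\}^2\Big]^{-1},$$

where $Z$ is an independent standard Gaussian. For $\varepsilon=0$ we have $\alpha_c=\infty$.

Each example is visited at the rings of its own rate-one Poisson clock $n_\mu$. This is sampling with replacement, with time $s$ counted in epochs. Starting from $J=0$, a visit to $\mu$ makes the update

$$J\leftarrow J+\frac vN\,r_\mu^+\xi^\mu,\qquad r_\mu=\kappa-J\cdot\xi^\mu,\qquad 0<v\le1. \tag{1}$$

By scaling we set $\kappa=1$. Values at a visit always mean values just before it. The final gap of example $\mu$ is $g_\mu=-r_\mu(\infty)$, and $\Phi(\beta)$ is the fraction of examples with $g_\mu\le\beta$.

Put $\rho=1-v$, $a=v-v^2/2$ and $k=v^2/2$. The *effective process* is

$$dU=-kU\,du+\sqrt{2k}\,dw,\qquad dX=aX\,du+v(U-X)^+dn, \tag{2}$$

with independent Brownian motion $w$ and rate-one Poisson process $n$. Its persistence exponent is

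$$\omega(v)=-\lim_{u\to\infty}u^{-1}\log\mathbb P\big(X(u)\le0\mid X(0)=U(0)=-1\big). \tag{3}$$

*Notation.* For $f\in\mathbb R^p$, $\overline f$ is the average over examples, $\|f\|^2=\overline{f^2}$, and $f^\pm$ are the positive and negative parts. For a set of examples, $|S|$ is its fraction, while for vectors $|\cdot|$ is the Euclidean norm. The matrix $\Xi$ has rows $\xi^\mu$, and $K=\Xi\Xi^T/N$, $H=K-I$. The projection orthogonal to $B$ is $\Pi$. The training set and the clocks up to time $s$ generate $\mathcal F_s$. Constants $c,C$ may depend on $\alpha,\varepsilon,v$.

*Order of limits.* Statements about the network hold with probability tending to one as $N\to\infty$, with all times and thresholds fixed. Terms $o(s)$ and $o(L)$ are deterministic and refer to a subsequent long-time limit. For each $\beta$ we combine only finitely many statements. A parameter may thus depend on the realization if it ranges over a fixed finite set. Where needed, we round times to integers and scales to powers of 2.

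## III. The Cavity Method

### A. Convergence and the single-example equation

Appendix A proves the following facts and Lemma 1.

* **(F1)** $K$ has norm at most $C$, $\max|H_{\mu\nu}|\le N^{-1/2+o(1)}$, and $f\cdot Kf\ge c|f|^2$ for all $f\ge0$.
* **(F2)** Every principal submatrix of $H$ on a fraction at most $x$ of the examples has norm at most $C\sqrt{x\log(e/x)}$.
* **(F3)** The matrix $(H_{\mu\nu}^2-1/N)$ has norm at most $N^{-1/5}$.
* **(F4)** On bounded time intervals, all coordinates of $n$, $r$ and $Hr^+$ are at most $N^{o(1)}$ in size.
* **(F5)** Let $f$ be predictable with coordinates at most $N^{o(1)}$, and let $d\tilde n=dn-du$. Let $R$ be $I/\sqrt p$, $\Xi^T/N$ or $\Pi\Xi^T/N$. Uniformly on bounded intervals,

$$\overline{\textstyle\int f\,dn}=\int\overline f\,du+o(1),\qquad \Big|R\int f\,d\tilde n\Big|^2=\sum_\nu|Re_\nu|^2\int f_\nu^2\,du+o(1).$$

Define the *remaining push* $d_\mu(s)=v\int_s^\infty r_\mu^+dn_\mu$ and the nonincreasing scale $\sigma(s)=\sqrt\alpha\,\|d(s)\|$.

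**Lemma 1.** The weights converge, $g\ge0$, $|\Pi J(\infty)|\ge c$, and $\mathbb E[\sigma(s)^2\mid\Xi]\le Ce^{-cs}$. Moreover,

$$\sigma(s)\asymp\|r^+(s)\|,\qquad ce^{-Cu}\le\sigma(s+u)/\sigma(s)\le Ce^{-cu},$$

$$|J(s+u)-J(s)|\le C\min(1,\sqrt u)\,\sigma(s)+o(1)\quad\text{uniformly in }0\le u\le\infty.$$

Since $vK_{\mu\mu}<2$, a visit applied to two networks does not increase their distance. Hence

$$\text{withdrawing example }\mu\text{ at time }s\text{ moves all later weights by at most }d_\mu(s)|\xi^\mu|/N. \tag{4}$$

We have $r(s)=Kd(s)-g$. Put $\zeta=Hd$ and $\gamma=g-d=\zeta-r$. Then $\gamma_\mu$ changes only at visits to $\mu$, by the exact rule

$$\gamma_\mu\leftarrow\gamma_\mu+v(\zeta_\mu-\gamma_\mu)^+=\max(\gamma_\mu,\ \rho\gamma_\mu+v\zeta_\mu),\qquad\gamma_\mu(\infty)=g_\mu. \tag{5}$$

The solution of (5) is monotone and 1-Lipschitz, in the supremum norm, in its initial value and its inputs. We write $X_\mu=\gamma_\mu/\sigma$ and $U_\mu=\zeta_\mu/\sigma$.

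### B. Shifting the cavity activation

Sequence noise makes the trajectory rough, so its limit cannot be extrapolated from a few earlier points. Appendix B proves the following form of this statement.

**Lemma 2.** Let $s,m\ge1$ be integers. Let $s_i\in(0,s]$ be fixed times, at most $mj$ of which lie in $(s-j,s]$ for each $j\ge1$. Then

$$\min_{|c_i|\le8}\Big|\Pi\Big(J(\infty)-\sum_ic_iJ(s_i)\Big)\Big|\ge c\,m^{-7}\sigma(s).$$

Let $J^0$ be the cavity network, trained without example 1. Let $\mathcal G$ be generated by the other examples and their clocks. Consider also the network from which example 1 is withdrawn at time $s$. In that network, let $\Gamma$ be the final value of $-r_1$. Let $\Gamma'$ be the infimum of $-r_1$ over the rings of $n_1$ after $s+L_m$, where $L_m=C\log(Cm)$.

**Lemma 3.** For fixed real $y$ and intervals $I,I'$, write $I_y=I+y[\frac12,\frac32]$ and $\lambda=Cm^7|y|/\sigma(s)$. Then

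$$\mathbb P(\Gamma\in I_y,\Gamma'\in I'_y\mid\mathcal G)\ge e^{-\lambda m-\lambda^2}\big[\mathbb P(\Gamma\in I,\Gamma'\in I'\mid\mathcal G)-Ce^{-m}\big]-o(1).$$

*Proof.* The visits $s_i\le s$ of example 1 are independent of $J^0$. They satisfy the hypothesis of Lemma 2 except with probability $Ce^{-m}$. Let $V$ be the minimizing vector of that lemma for $J^0$, and put $e=V/|V|$. Optimality of the $c_i$ gives

$$h\equiv e\cdot J^0(\infty)=|V|+8\sum_i|e\cdot J^0(s_i)|.$$

Replace $\xi^1$ by $\xi^1+(y/h)e$, and compare the two withdrawn networks. By exchangeability $d_1(0)$ is bounded in probability, so (4) gives $e\cdot(J-J^0)=o(1)$ at all times.

The distance between the two networks grows only at the visits $s_i$, by at most $N^{-1/2}(|y/h|\,|e\cdot J^0(s_i)|+o(1))$ each time. It therefore never exceeds $N^{-1/2}(|y|/8+o(1))$. So the activation at time $u$ changes by $(y/h)\,e\cdot J^0(u)$, up to an error $|y|/8+o(1)$.

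For $u\ge s+L_m$, Lemmas 1 and 2 give $|e\cdot J^0(u)-h|\le h/4$. The change then lies in $y[\frac12,\frac32]$.

Finally, $e$ is orthogonal to $B$ and independent of $\xi^1$, and $|y/h|\le\lambda$. On $|e\cdot\xi^1|\le m$, the shift multiplies the Gaussian density by at least $e^{-\lambda m-\lambda^2}$. ∎

We pass from example 1 to the population by a *transfer principle*. If $\chi_\mu$ is a bounded Lipschitz function of $(g_\mu,d_\mu(s))$, then

$$\mathbb E[\chi_1\mid\mathcal G]\ge-o(1)\quad\text{implies}\quad\overline\chi\ge-o(1). \tag{6}$$

Indeed, removing example 1 changes $g$ and $d(s)$ by $o(1)$ in $\|\cdot\|$. This follows from (4), from (F5) on bounded intervals, and from Lemma 1 for the tails. Thus $(\overline\chi)^-$ is $\mathcal G$-measurable up to $o(1)$. Exchangeability gives

$$-\mathbb E\{(\overline\chi)^-\}^2=\mathbb E[(\overline\chi)^-\chi_1]\ge-o(1).$$

Inserting a continuous cutoff localizes (6) to conditions on $\sigma(s)$ or on other such averages. We apply (6) to indicators, leaving room between thresholds for smoothing.

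**Lemma 4.** For each $\phi>0$ there is $\beta>0$ with $\Phi(\beta)\le\phi$.

*Proof.* Suppose $\Phi(\beta)>\phi$, with $\beta$ small. Take the first integer $s$ with $\|d(s)\|\le\beta\sqrt\phi/2$. By Lemma 1, $\sigma(s)\ge c\beta\sqrt\phi$. A fraction at least $3\phi/4$ of the examples has $g,d(s)\le\beta$.

If $g_1,d_1(s)\le2\beta$, then $r_1\le2\beta/v$ at all later visits. By (4), $\Gamma\le5\beta$ and $\Gamma'\ge-5\beta/v$. Apply Lemma 3 with $y=16\beta/v$ and $Ce^{-m}\le\phi/4$. In the shifted event, $3\beta\le\Gamma'\le\Gamma\le29\beta/v$.

If in addition $n_1$ is silent on $(s,s+L_m]$, which is an independent event, then $g_1=\Gamma$. By (6),

$$\Phi(30\beta/v)-\Phi(\beta)\ge c(\phi)>0,$$

with $c(\phi)$ independent of $\beta$. This can hold for at most $1/c(\phi)$ terms of a geometric sequence with ratio $v/30$. ∎

### C. The late stage of learning

For $0<q\le1$ define

$$x(s,M)=|\{X_\mu(s)\le M\}|,\qquad D_q(s)=\overline{(X^-(s))^q},\qquad I(q)=1-\rho^q-aq.$$

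Since $X^-\le d/\sigma$, Hölder's inequality gives

$$D_q(s)\le Cx(s,0)^{1-q/2}. \tag{7}$$

Given $\phi$, put $\ell=\log(1/\phi)$. Let $[f]$ be the root mean square of the $\lceil\phi p\rceil$ largest $|f_\mu|$. This is a norm, and

$$\|f1_S\|^2\le C\phi[f]^2\ \ \text{if }|S|\le2\phi,\qquad \|f1_{\{|f|>[f]\}}\|^2\le C\phi[f]^2. \tag{8}$$

Fix $s$, and put $b=r^+(s)$ and $\hat\sigma=\sqrt\alpha\|b\|$. Let $A$ be the union of the supports of $b$ and $d(s)$. Let $\zeta_\mu^*$ be the supremum of $|\zeta_\mu|$ over time $s$ and all later visits to $\mu$. Equation (5) shows that

$$\gamma(s)\le\zeta^*\ \text{ on }A,\qquad g\le\max(\gamma(s),\zeta^*). \tag{9}$$

**Lemma 5.** Let $\phi$ be small, $x(s,\ell)\le\phi$ and $1\le L\le\ell/10$.

(i) We have $|A|\le2\phi$ and $[\zeta^*]\le C\sqrt\ell\,\sigma(s)$. For $u=0,L$, $\sigma(s+u)=(1+O(\phi^{1/4}))\hat\sigma e^{-au}$.

(ii) $D_q(s+L)=(1+O(\phi^{1/4}))e^{-I(q)L}D_q(s)+O(e^L\ell\phi)$.

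(iii) There are processes $(\hat X_\mu,\hat U_\mu)$ with $\mathcal F_s$-measurable initial values, and a vector $\mathcal E$ with $[\mathcal E]\le\phi^{1/4}$, such that for $u=0,L$

$$|\hat X(u)-e^{au}\gamma(s+u)/\hat\sigma|\le\mathcal E,\qquad|\hat U(u)-e^{au}\zeta(s+u)/\hat\sigma|\le\mathcal E.$$

Over any $\mathcal F_s$-measurable set of examples, the average of a uniformly continuous function of $(\hat X,\hat U)(L)$ agrees, up to $o(1)$, with its expectation under (2) from the same initial values.

*Proof.* We first record a sampling estimate. Suppose $f(u)$ is adapted, has coordinates at most $N^{o(1)}$, and satisfies $[f(u)]\le\tau$ on a unit interval, with $\tau$ known at its start. Let $f^*_\mu$ be the maximum of $|f_\mu|$ at the visits to $\mu$ in that interval. Applying (F5) to $\{(|f|-\tau)^+\}^2$ and using (8) gives $\|(f^*-\tau)^+\|^2\le C\phi\tau^2+o(1)$. Hence

$$[f^*]\le C\tau+o(1). \tag{10}$$

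Suppose for the moment that $|A|\le2\phi$. By (F2), $[Hf]\le C\sqrt\ell\|f\|$ for every $f$ supported on $A$. Thus $[\zeta(u)]\le C\sqrt\ell\,\sigma(u)$ for all $u\ge s$.

The increments of $\zeta=r+\gamma$ are adapted and obey (F4). Apply (10) to them on successive unit intervals, and sum using Lemma 1. The mean square contribution of the $j$th interval, given $\Xi$, is at most $Ce^{-cj}$, so distant intervals are negligible uniformly in $N$. We obtain $[\zeta^*]\le C\sqrt\ell\,\sigma(s)$.

If $|A|$ exceeded $2\phi$, the same estimate at the level $|A|$ would give $\zeta^*\le\ell\sigma(s)$ on at least half of $A$. By (9), this contradicts $x(s,\ell)\le\phi$.

Now let $n(u)$ count the visits in $(s,s+u]$. With zero input and initial value $-r(s)$, the solution of (5) is $r^-(s)-b\rho^{n(u)}$, where $0^0=1$. The Lipschitz property gives

$$|d(s+u)-b\rho^{n(u)}|\le2\zeta^*1_A,\qquad|\gamma^-(s+u)-b\rho^{n(u)}|\le\zeta^*1_A. \tag{11}$$

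The counts are independent given $\mathcal F_s$, and $\mathbb E\rho^{qn(u)}=e^{-(1-\rho^q)u}$. Also $1-\rho^2=2a$ and $\|\zeta^*1_A\|\le C\sqrt{\phi\ell}\,\sigma(s)$. The law of large numbers now completes (i) and gives (ii).

For (iii), put $Y(u)=H(b\rho^{n(u)})$ and $\hat U=e^{au}Y/\hat\sigma$. Start $\hat X_\mu$ at $(Y_\mu(0)-r_\mu(s))/\hat\sigma$. Evolve it by the second equation of (2), with input $\hat U_\mu$ and the clock of $\mu$. By (11) and (F2),

$$[\zeta(s+u)-Y(u)]\le C\ell\sqrt\phi\,\hat\sigma.$$

Each $e^{vu}Y_\mu(u)$ is a martingale whose initial value and quadratic variation are at most $N^{o(1)}$. By Burkholder's inequality and a union bound, so is its supremum. Hence (10) applies to the increments of $\zeta-Y$. The Lipschitz property of (5) then gives the error bound, with

$$[\mathcal E]\le Ce^{aL}L\ell\sqrt\phi\le\phi^{1/4}.$$

Given $\mathcal F_s$, $Y_\mu$ is a sum of independent terms of size $o(1)$. The mean of $\hat U_\mu(u)$ is $e^{-ku}\hat U_\mu(0)$, and its covariance is

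$$\hat\sigma^{-2}\sum_\nu H_{\mu\nu}^2b_\nu^2\,\big(e^{-k|u-u'|}-e^{-k(u+u')}\big).$$

By (F3), the prefactor tends to 1 in mean square over $\mu$. Covariances between two examples are proportional to the entries of $H\,\mathrm{diag}(b^2)H$, whose mean square is at most $N^{-1+o(1)}$. The clocks of those two examples contribute only $o(1)$ to $Y$.

By the Lindeberg theorem, the values of $\hat U$ at the visits and endpoints of a typical pair of examples converge to those of two independent copies of (2). Second moments are bounded on average, so Chebyshev's inequality proves (iii). ∎

By (8), the error in (iii) exceeds $1/2$ only on a fraction $C\phi^{3/2}$. This is much smaller than the population $\phi$ that we wish to follow.

### D. The effective process

Appendix C proves the following.

**Lemma 6.** The limit (3) exists, $ck\le\omega<k$ with an absolute constant $c>0$, and $\omega(1)=1/4$. Moreover:

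(a) Let $0<q\le1$, $I(q)\ge\omega$ and $W=1+(X^-)^q+|U|$. Uniformly in the initial state and in $1\le M\le e^{aL}$,

$$\mathbb E\big[1+(X^-(L))^q;\ X(L)\le M\big]\le M^C\,W(0)\,e^{-\omega L+o(L)}.$$

(b) If $X(0),U(0)\le-1$, then $\mathbb P(X(L)\le-4,\ U(L)\le-4)\ge e^{-\omega L-o(L)}$.

## IV. Results and Discussions

**Theorem.** In the model of Sec. II, fix $\varepsilon\ge0$, $0<\alpha<\alpha_c$ and $0<v\le1$. Put

$$\theta(v)=\frac{2\,\omega(v)}{v(2-v)}.$$

For every $\eta>0$ there is $\beta_0>0$ such that, for each fixed $0<\beta<\beta_0$,

$$\lim_{N\to\infty}\mathbb P\big(\beta^{\theta(v)+\eta}\le\Phi(\beta)\le\beta^{\theta(v)-\eta}\big)=1.$$

Moreover $cv\le\theta(v)<v/(2-v)$ for an absolute constant $c>0$, and $\theta(1)=1/2$.

Since $\theta=\omega/a$, the last sentence follows from Lemma 6. For the two bounds, fix $\omega_-<\omega<\omega_+\le\frac54\omega_-$ and $\delta=\omega k/1000$.

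If $v<1$, then $I$ is continuous with $I(0)=0$ and $I(1)=k>\omega$. We choose $0<q<q'\le1$ with $\omega<I(q)<I(q')$. If $v=1$, we choose $q=\delta/4$, so that again $I(q)>\omega$. Write $\mathcal H(s,\phi)$ for the statement

$$x(s,\ell)+D_q(s)\le\phi.$$

### A. The upper bound

Since $x(s,\ell)\le\Phi(\ell\sigma+\sqrt\sigma)+C\sigma$, Lemma 4 and (7) show that, for each $\phi$, $\mathcal H(s,\phi)$ holds at some large fixed $s$.

Assume $\mathcal H(s,\phi)$ with $\phi$ small, and take $L=\lceil\sqrt\ell\rceil$. Let $\chi(X)$ be $1+(X^-)^q$, cut off continuously between $5\ell$ and $6\ell$. Lemma 5 and (8) give

$$x(s+L,2\ell)+D_q(s+L)\le C\,\overline{\chi(\hat X(L))}+C\phi^{3/2}.$$

As $e^{aL}>6\ell$, only the $\mathcal F_s$-measurable set $S=\{\hat X(0)\le1\}$ contributes. By $\mathcal H(s,\phi)$ and Lemma 5, we have $|S|\le2\phi$ and $\overline{W(0)1_S}\le C\sqrt\ell\,\phi$. Lemma 6(a) now bounds the right side by

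$$\ell^C\phi\,e^{-\omega L+o(L)}+C\phi^{3/2}\le\phi\,e^{-\omega_-L}.$$

Therefore

$$\mathcal H(s,\phi)\ \Longrightarrow\ \mathcal H(s+L,\phi e^{-\omega_-L}). \tag{12}$$

Iteration gives times $s_j$ with steps $O(\sqrt{s_j})$, and levels $\phi_j\le Ce^{-\omega_-s_j}$. Lemma 5(i) gives $\sigma(s_j)\asymp e^{-as_j}$. Since $\gamma\le g$, we have $\Phi(\sigma(s_j))\le\phi_j$. Monotonicity of $\Phi$ yields the upper bound as $\omega_-\uparrow\omega$.

### B. The lower bound

Let $\mathcal B(s)=\{X_\mu(s)\le-2,\ U_\mu(s)\le-2\}$. Under $\mathcal H(s,\phi)$, and with the same $L$, Lemmas 5(iii) and 6(b) give

$$|\mathcal B(s+L)|\ge e^{-\omega L-o(L)}|\mathcal B(s)|-C\phi^{3/2}.$$

Suppose that we can find a sufficiently small $\phi$ and a time $s$ with

$$\mathcal H(s,\phi)\quad\text{and}\quad|\mathcal B(s)|\ge\phi^{5/4}. \tag{13}$$

Then $|\mathcal B(s+L)|\ge e^{-\omega_+L}|\mathcal B(s)|$, so (13) propagates along (12). Hence $|\mathcal B(s_j)|\ge ce^{-\omega_+s_j}$. By (8) and (9), half of these examples have

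$$g\le C\sqrt{\ell_j\phi_j/|\mathcal B(s_j)|}\;\sigma(s_j)\le e^{-(a-\omega_++\omega_-)s_j}$$

for large $j$. Letting $\omega_\pm\to\omega$ gives the lower bound. It remains to establish (13), which we do in three steps.

*Step 1: a time at which many examples are near or below threshold.* Take a large integer $T$. Put $\Lambda=\lceil\sqrt T\rceil$, $x(s)=x(s,T^2)$ and $f=x+D_q$. For any fixed $C_1$, large $T$, and $T\le s\le C_1T$,

$$ce^{-s}\le x(s)\le f(s)\le e^{-\omega s/5}. \tag{14}$$

The last inequality follows from Sec. IV A and (7). For the first, a fraction $e^{-s}$ of the examples has not yet been visited. These examples are independent of $J(s)$, which is bounded, so a fixed proportion of them has $r>0$. Hence $|A|\ge ce^{-s}$, and Lemma 5(i) gives the claim.

We show that for suitable $C_1$, some time $s=T+j\Lambda\le C_1T$ satisfies

$$x(s+\Lambda)\ge e^{-\delta T}f(s). \tag{15}$$

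Suppose not. Call $s$ *deep* if $x(s)\le e^{-\delta T/2}D_q(s)$. At any other time, $x(s+\Lambda)\le2e^{-\delta T/2}x(s)$. By (14), a deep time occurs within $O(1/\delta)$ steps. For $v=1$ this contradicts (7), (14) and the choice of $q$.

For $v<1$, apply Lemma 5(ii) at the level $x(s)$. At a deep time, $D_q$ is multiplied in one step by $(1+O(e^{-cT}))e^{-I(q)\Lambda}$. As (15) fails, the next time is deep too. Since $D_q\le x+D_{q'}$, we have $D_{q'}\ge D_q/2$ at all these times. Thus $D_{q'}$ likewise decays at the rate $I(q')>I(q)$.

At the first deep time $D_q\ge e^{-2T}$ and $D_{q'}\le C$. For large $C_1$, the two decay rates therefore contradict $D_{q'}\ge D_q/2$. This proves (15).

At the time given by (15), put $\phi=f(s)$ and $\beta=T^2\sigma(s+\Lambda)$. Then $\mathcal H(s,\phi)$ holds, $\ell\asymp T$, and $\beta\asymp T^2e^{-a\Lambda}\sigma(s)$. Because $\gamma$ is nondecreasing, (14) and (15) give

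$$|\{\gamma(s)\le\beta\}|\ge\psi\equiv\phi^{1+k/100}.$$

*Step 2: many examples are strictly below threshold.* We show that

$$|\{\gamma(s)\le-\beta\}|\ge c\psi. \tag{16}$$

Put $d_*=\phi^{-1/4}\sigma(s)$. By (8) and (9), the set $\{\gamma(s)\ge-\beta,\ d(s)\ge d_*\}$ has fraction at most $C\ell\phi^{3/2}\ll\psi$. So either (16) already holds, or $|\{\gamma(s)\le\beta,\ d(s)\le d_*\}|\ge\psi/3$. Assume the latter.

Let $z$ be $d(s)$ minus the corresponding vector for the network with example 1 withdrawn at $s$. That network satisfies $x(s,\ell)\le C\phi$, since its $g$ and $d(s)$ differ by $o(1)$ in $\|\cdot\|$. Lemma 5(i) applies to both networks, so $z$ is supported on a fraction $C\phi$.

By (4), $z\cdot Kz\le K_{11}d_1(s)^2$. Then (F2) gives $|z|\le2d_1(s)$. Since $g_1-\Gamma=(Kz)_1=d_1(s)+(Hz)_1$, a second use of (F2) yields

$$|\Gamma-\gamma_1(s)|\le C\sqrt{\phi\ell}\;d_1(s).$$

This is less than $\beta$ whenever $d_1(s)\le2d_*$. Thus:

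* $\gamma_1\le2\beta$ and $d_1\le2d_*$ imply $\Gamma\le3\beta$;
* $\Gamma\le-3\beta$ implies $\gamma_1\le-2\beta$ or $d_1>2d_*$.

Apply Lemma 3 with $y=-12\beta$, $m=T^2$ and $I'=\mathbb R$. Here $\lambda m\le1$ and $e^{-m}\ll\psi$. By (6), the set $\{\gamma(s)\le-\beta\}\cup\{d(s)\ge d_*\}$ has fraction at least $c\psi$. Removing the small set above proves (16).

*Step 3: entering $\mathcal B$.* Use Lemma 5 with $L=\lceil\ell/100\rceil$. By (8), the condition $\hat U(0)>e^{kL}$ holds on a fraction at most $C\ell\phi^{1+k/50}$. The condition $\mathcal E>\phi^{1/8}$ holds on a fraction at most $C\phi^{5/4}$. Both are much smaller than $\psi$.

Hence a fraction $c\psi$ has $\hat X(0)\le-\beta/2\hat\sigma$ and $\hat U(0)\le e^{kL}$. From such a state, with probability at least $ce^{-L}$, the process (2) has no visit and ends with $U(L)\le-4$. In that case $X(L)\le-4$ as well. Therefore $|\mathcal B(s+L)|\ge\phi^{1.02}$.

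Since $\gamma$ is nondecreasing, $\mathcal H(s+L,\phi^{0.98})$ also holds. This is (13) at the level $\phi^{0.98}$, which is as small as we please for large $T$. The theorem is proved. ∎

### C. Comparison with batch learning

Since $0<\theta<1$, the peak carries no mass at the threshold, yet its mean height $\Phi(\beta)/\beta$ diverges. At $v=1$ the divergence is $\beta^{-1/2+o(1)}$ for every $\alpha$ below capacity.

The delta peak observed for batch learning [6] corresponds to $\theta=0$. On-line learning approaches this value linearly in $v$, but does not reach it for any $0<v\le1$. The averaging strategy of Ref. [1] cannot change the exponent, because here the weights converge.

The universality has a simple origin. At late times the few examples still being corrected are nearly orthogonal. Their remaining pushes decay as $\rho^{n}$, and the noise they generate has correlations fixed by the Poisson sequence alone. The training set determines only the amplitude of that noise.

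## V. Conclusion

We have determined the exponent of the activation peak left by on-line Adatron learning, for Gaussian examples below capacity and $0<v\le1$. As anticipated in Ref. [1], the peak comes from the nonlinear relation between cavity and generic activations. Its exponent is that of a persistence problem.

The theorem concerns the cumulative distribution on a logarithmic scale, and gives neither a density nor a prefactor. We have no closed form for $\theta(v)$ when $v<1$. The range $1<v<2$, where (5) loses its monotonicity, remains open.

## Appendix A: Basic estimates

*(F1) and (F2).* Absorbing the labels conjugates $K$ by signs. The singular values of an $N\times m$ Gaussian matrix lie within $\sqrt m+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ when $m\le N$ [10]. This and union bounds give the norm estimates, as in Ref. [11]. The entrywise estimate follows from Gaussian tails.

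For the last part of (F1) we use Gordon's inequality [12]. For compact sets, continuous $\psi$ and standard Gaussian $G,z,z'$, it states that

$$\mathbb P\big(\min_f\max_w[f\cdot Gw+\psi]<y\big)\le2\,\mathbb P\big(\min_f\max_w[|w|\,z\cdot f+|f|\,z'\cdot w+\psi]\le y\big).$$

Take unit vectors $f\ge0$ and $w\perp B$, and $\psi=c_0f\cdot t$. We obtain

$$\min_f\big(|\Pi\Xi^Tf|+c_0f\cdot t\big)\ge\sqrt N\Big(1-\sqrt{\alpha\,\mathbb E\{(Z-c_0t_1)^+\}^2}-o(1)\Big).$$

For suitable $c_0$ the bracket is positive, since $\alpha<\alpha_c$. For each $f$, the expression being minimized is at most $\sqrt{1+c_0^2}\,|\Xi^Tf|$.

*(F3).* Call the matrix $M$. Given $\xi^\mu,\xi^\nu$ with $\mu\ne\nu$, the entry $(M^2)_{\mu\nu}$ is a sum of independent terms of size $N^{-2}$, apart from two terms of that size. Their mean is $N^{-2}(H_{\mu\mu}H_{\nu\nu}+2H_{\mu\nu}^2)$. So the entry is $O(N^{-3/2})$ in $L^2$. Diagonal entries are $O(N^{-1})$. Hence $\mathbb E\,\mathrm{tr}M^4=O(N^{-1})$.

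*Lemma 1, first part.* We follow the argument of Ref. [9]. By (F1) and Gordan's alternative, the solution set $\{r\le0\}$ is nonempty. Let $\Delta$ be the distance of $J$ from it. The nearest solution is $J+\Xi^Tf/N$ with $f\ge0$, and complementarity gives $N\Delta^2=f\cdot Kf=f\cdot r$. With (F1), this yields $\Delta\asymp\|r^+\|$.

A visit decreases the squared distance to every solution by at least $c(r_\mu^+)^2/N$. Thus $\Delta$ is nonincreasing, $\mathbb E[\Delta(s)^2\mid\Xi]\le Ce^{-cs}$, and all weights after time $s$ stay within $2\Delta(s)$ of $J(s)$. So $J$ converges. Since $J(\infty)-J(s)=\Xi^Td(s)/N$ with $d\ge0$, we have $\sigma\asymp\Delta$.

*(F4).* The bound on $n$ follows from Poisson tails. Let $J^{\setminus\mu}$ be trained without $\mu$. It is bounded, independent of $\xi^\mu$, and takes $O(N)$ values on a bounded interval. Hence all cavity activations are $O(\sqrt{\log N})$. By nonexpansiveness,

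$$|J-J^{\setminus\mu}|\le\frac{|\xi^\mu|}N\sum_{\text{visits to }\mu}(1-\xi^\mu\cdot J^{\setminus\mu})^+\le N^{-1/2+o(1)}.$$

This bounds $r_\mu$. Replacing $J$ by $J^{\setminus\mu}$ changes $(Hr^+)_\mu$ by at most $N^{o(1)}$. Up to a negligible diagonal term, what remains is the product of $\xi^\mu$ with an independent bounded vector.

*(F5).* By Itô's formula, each error is a martingale with quadratic variation at most $N^{-1+o(1)}$.

*Lemma 1, second part.* Splitting $dn=du+d\tilde n$ and using (F5) gives the bound by $\sqrt u$. Over short steps, this gives the lower bound on $\sigma(s+u)/\sigma(s)$. Also by (F5), $\Delta(s+1)^2\le\Delta(s)^2-c\Delta(s+1)^2+o(1)$, which gives the upper bound.

Finally, feasibility implies $\|(1-t\,B\cdot J(\infty))^+\|\le C|\Pi J(\infty)|$. The left side is at least $c$, because $J(\infty)$ is bounded and a positive fraction of the $t_\mu$ is small.

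## Appendix B: Roughness of the trajectory

We prove Lemma 2. Let $V$ be the vector in its statement and $w(u)=\sum_{s_i\ge u}c_i$, so that $\sum_ic_iJ(s_i)=\int w\,dJ$. For $1\le j\le s$, let $\tau_j$ be the $L^2$ distance of $w$ from the constants on $I_j=[s-j,s-j+2]$. Fix a small constant $\eta$. All $o(1)$ terms below are uniform over the compact set of coefficients.

Suppose first that $\tau_j\le\eta/j^2$ for all $j$. As $w=0$ after $s$, its $L^2$ norm on every unit interval is at most $C\eta$. By (F5) and Lemma 1,

$$\Big|\int w\,dJ\Big|\le C\eta\sum_j\sigma(j)+o(1)\le C\eta.$$

Hence $|V|\ge|\Pi J(\infty)|-C\eta\ge c$, which suffices.

Otherwise $\tau_j>\eta/j^2$ for some $j$. Put $M=mj$. On $I_j$, the function $w$ has at most $M$ steps and $|w|\le8M$. Divide $I_j$ into cells of length $h\approx h_0M^{-8}$, with $h_0$ a small constant.

Replacing $w$ by its cell averages costs at most $CM^3h$ in squared $L^2$ norm. So two of the averages differ by at least $cM^{-2}$. At most $2M$ adjacent pairs differ at all. Hence some window $(u,u+2h]$ satisfies

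$$\Big|\int\chi w\Big|\ge chM^{-3},$$

where $\chi$ is $1$ on its first half, $-1$ on its second half, and zero elsewhere.

Put $b=r^+(u)$ and $z=N^{-1}\Pi\Xi^T(b\int\chi\,dn)$. Let $J^\sharp$ be the trajectory in which the forces are frozen at $b$ during the window, and which follows (1) at other times. In the window, $\|r^+-b\|\le C\sqrt h\,\sigma(u)$. So (F5) and nonexpansiveness give $|J-J^\sharp|\le Ch\sigma(u)$ at all times.

Moreover $|z|^2=2\alpha h\|b\|^2+o(1)$, and for each fixed $u'\le\infty$,

$$z\cdot J^\sharp(u')=v\alpha\|b\|^2\int_0^{u'}\chi+o(1).$$

Before and inside the window, this is a law of large numbers for independent counts. After the window, $J^\sharp$ depends on the window only through the total counts. Given those counts and the clocks outside the window, $z$ is a sum of independent centered terms. The product then has conditional variance at most $N^{-1+o(1)}$.

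At most $M$ of the $s_i$ exceed $u$. Consequently

$$|V|\ge\frac{|z\cdot V|}{|z|}\ge\big(c\sqrt h\,M^{-3}-CMh\big)\sigma(u)\ge cM^{-7}\sigma(u).$$

By Lemma 1, $\sigma(u)\ge ce^{cj}\sigma(s)$, which absorbs the factor $j^{-7}$. ∎

## Appendix C: Persistence of the effective process

We prove Lemma 6. The process (2) is monotone in its initial state. Let $\pi(u)$ be the probability, starting from $(-1,-1)$, that $X(u),U(u)\le-1$. Then $\pi(u+u')\ge\pi(u)\pi(u')$. So $\omega=-\lim u^{-1}\log\pi(u)$ exists, and $\pi(u)\le e^{-\omega u}$. We identify this number with (3) below.

From $(-1,-1)$, any quadrant $X,U\le-R$ is reached with positive probability during a sufficiently long interval without visits. This proves (b).

*Return to bounded sets.* For $X(0),U(0)\ge-R$ we claim that

$$\mathbb P(X(u)\le R,\ U(u)\le R)\le e^{-\omega u+o(u)}. \tag{17}$$

Subtract $(R+1)e^{-a(u-u')}$ from both $X(u')$ and $U(u')$. This preserves the equation for $X$ and puts the endpoint in the quadrant $X,U\le-1$. The Girsanov density for $U$ has all moments bounded uniformly in $u$. By Hölder's inequality and the preceding remark on quadrants, the probability is at most $C_{R,\eta}\,\pi(u+C_R)^{1-\eta}$ for every $\eta>0$. This proves (17).

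*The upper bound on $\omega$, and its value at $v=1$.* If $X(0)\le0$ and $U\le0$ at every visit, then $X$ stays nonpositive. By the Feynman–Kac formula, the probability of this event decays at the ground-state energy $\omega_0$ of

$$-k(\partial_y^2-y\partial_y)+1_{\{y>0\}}$$

in Gaussian $L^2$. The rate is unchanged if we also require $U(u)\le0$. Operators of this type are familiar from occupation-time problems [13]. For persistence under regularly spaced sampling, see Ref. [14].

By (17), $\omega\le\omega_0$. The trial function $y^-$ has Rayleigh quotient $k$ and is not an eigenfunction, so $\omega_0<k$. For $v=1$, the condition on $U$ is also necessary for $X\le0$. Thus $\omega(1)=\omega_0$.

To compute it, let $h_b(y)=\int_0^\infty t^{b-1}e^{-t^2/2-yt}dt$. Then $h_b'=-h_{b+1}$ and $h_{b+2}+yh_{b+1}=bh_b$. The positive function

$$f(y)=h_{3/2}(|y|)+y^-h_{1/2}(|y|)$$

therefore satisfies $f''-yf'=\frac32f$ for $y>0$ and $f''-yf'=-\frac12f$ for $y<0$. It is continuous and grows at most linearly. Both one-sided derivatives at $0$ equal $-\frac12h_{1/2}(0)$. For $k=1/2$ it is thus the ground state, with energy $1/4$.

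*Proof of (a).* By monotonicity, $X$ dominates the solution of the linear equation,

$$X^{\rm lin}(u)=\rho^{n(u)}e^{au}X(0)+v\sum_{u_i\le u}\rho^{n(u)-n(u_i)}e^{a(u-u_i)}U(u_i). \tag{18}$$

Since $\mathbb E(\rho^{n(u)}e^{au})^q=e^{-I(q)u}$ and $I(1)=k$, we get

$$\mathbb EW(u)\le(1+u)e^{-\omega u}W(0)+C.$$

Sample the process at multiples of $u_0$, and kill it on entering $X>1$, a region it never leaves. Outside a sufficiently large set $\{W\le R\}$, one step multiplies the expected weight by at most $(2+u_0)e^{-\omega u_0}$. Decompose each path at its first and last samples in that set, and use (17) between them. Letting $u_0\to\infty$ gives

$$\mathbb E[W(u);X(u)\le1]\le W(0)e^{-\omega u+o(u)}.$$

This identifies $\omega$ with (3).

For (a), put $L'=L-a^{-1}\log M$. Then $X(L)\le M$ implies $X(L')\le1$, and $X^-(L)\le MX^-(L')$. The last display at time $L'$ gives the claim.

*The lower bound on $\omega$.* Let $X(0)\le0$, $W_1=vX^-+|U|$ and $u=u_1/k$, where $u_1$ is a large absolute constant. Put $\eta=(1+2u_1)e^{-u_1}$. Equation (18) gives $\mathbb EW_1(u)\le\eta W_1(0)+3$.

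Given the visits, $vX^{\rm lin}(u)$ is Gaussian. Its conditional mean has $L^1$ norm at most $\eta W_1(0)$. Its covariance with $U(u)$, and hence its standard deviation, is at least an absolute constant times

$$\Sigma=v^2\sum_{u_i>u-1/k}\rho^{n(u)-n(u_i)}e^{a(u-u_i)}.$$

We have $\mathbb E\Sigma=2(1-e^{-1})$. Since $\mathbb E(\rho^{n(t)}e^{at})^2=1$, also $\mathbb E\Sigma^2\le16$. The Paley–Zygmund inequality then gives $\mathbb P(X(u)>0)\ge c_1$ whenever $W_1(0)\le12$, with $c_1>0$ absolute.

Now consider the weight $1+c_1W_1/12$, killed when $X>0$. If $W_1(0)\le12$, its expectation at time $u$ is at most $1-c_1/2$. Otherwise it is at most $1+c_1W_1(0)/24$. In both cases it contracts by an absolute factor. Hence $\omega\ge ck$. ∎
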